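# ON SAMPLE-BASED ESTIMATES OF THE ONE-SIDED COMPLEXITY OF A FUNCTION CLASS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk of the empirical minimizer is controlled by a one-sided supremum of the empirical process. Rademacher averages estimate the two-sided supremum, which may be far larger. We ask how much of the difference a sample can certify, and give three answers. First, for every class and every distribution, a bound that is computed from $n$ observations and holds with probability $1-e^{-x}$ is at least of the order of the two-sided complexity at sample size $n^2/x$, up to an additive $1/n$. Second, this limit can be reached. We give an algorithm that sees only the coordinate projection and is valid for every class. On a fixed class with two-sided fixed point $r_n^*\sim n^{-s}$, $s\le 1/2$, it returns a bound of order $n^{-2s}$, and every exponent between $s$ and $2s$ is optimal for some class. Third, a best sample-based bound need not exist, even when the class is known.

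**Mathematics Subject Classification.** 62G15, 68Q32, 60E15.

**Keywords and phrases.** Data-dependent bounds; one-sided deviations; Rademacher averages; coordinate projections.

## 1. Introduction

Empirical minimization selects, from a class of loss functions, one whose sample average is smallest. Most guarantees for this procedure come from an inequality that bounds every expectation in the class by the corresponding sample average and a remainder. We study how small the remainder can be when it has to be computed from the sample.

Let $F$ be a class of functions from a probability space $(\Omega,\mu)$ to $[0,1]$, with $0\in F$. Let $X_1,X_2,\dots$ be independent with law $\mu$, and write $\mathbb E_mf=\frac1m\sum_{i\le m}f(X_i)$. For a class $H$, set

$$\xi_m(H)=\mathbb E\sup_{f\in H}|\mathbb Ef-\mathbb E_mf|,\qquad \xi'_m(H)=\mathbb E\sup_{f\in H}(\mathbb Ef-\mathbb E_mf),$$

with the value $0$ if $H$ is empty. Let $F_r$ consist of the functions of expectation $r$ in $\mathrm{star}(F,0)=\{\theta f:f\in F,\ 0\le\theta\le1\}$, and put

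$$r_m^*=\inf\{r>0:\xi_m(F_r)\le r/4\},\qquad r_m'^*=\inf\{r>0:\xi'_m(F_r)\le r/4\}.$$

Up to a confidence term, either fixed point bounds the expectation of the empirical minimizer [2]. Bartlett, Mendelson and Philips [3] gave an algorithm that bounds $r_n^*$ from data. They also constructed two classes that have identical coordinate projections and very different empirical minimizers, so that in the worst case nothing better is possible.

It is noted in [3] that $r_n'^*$ may be much smaller than $r_n^*$. Estimates based on symmetrization, such as those of [1,3], do not see this difference. A simple example of the difference is the class of indicators of sets with at most $k\le n$ points. Under a nonatomic measure it has $\xi_n=k/n$ and $\xi_n'=0$. This suggests the following question, which a worst-case example does not settle.

*For a given class and a given distribution, how much of the gap between the one-sided and the two-sided complexity can a sample certify?*

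We call a statistic $B$ valid if, whatever the underlying distribution, with probability at least $1-e^{-x}$ every $f\in F$ satisfies

$$(1-\lambda)\mathbb Ef\le \mathbb E_nf+B. \tag{1.1}$$

The case $\lambda=0$ is the usual uniform bound, and $\lambda>0$ covers the structural bounds of [2,3].

Our first result, in Section 3, applies to every class and every distribution. For $\lambda=0$, any valid statistic satisfies

$$\mathbb EB\ \ge\ c\Big(\xi'_n(F)+\sup_{m\ge x}\min\Big\{1,\frac{\sqrt{mx}}n\Big\}\xi_m(F)\Big)-\frac1n . \tag{1.2}$$

For small $\lambda$ it also satisfies $\mathbb EB\ge c\,r^*_{\lceil n^2/x\rceil}-1/n$. Thus one-sidedness is worth at most a squaring of the sample size.

The second result, in Section 4, is that this gain can be achieved in the setting of [3], where the class is known only through its projection on the sample. We describe one explicit algorithm that is valid for all classes. For every possible order of decay of the sequence $(\xi_m)$, there is a class on which it matches (1.2), up to constants and a term $x/n$. In particular, it can return $(r_n^*)^2$ instead of $r_n^*$, up to constants. Every intermediate power is also the optimal order for some class, and the same algorithm attains it.

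The third result, in Section 5, is that the gain cannot always be collected by a single statistic. We construct a class and a family of distributions, each of which has a valid statistic of the order (1.2). Yet any one valid statistic is of order at least $r_n^*$ on almost all of them.

The closest earlier work concerns testing. Gollakota, Klivans and Kothari [9] proved that if the Rademacher complexity first becomes small at sample size $m$, then the sample complexity of testable learning lies roughly between $\sqrt m$ and $m$. Related square-root lower bounds for verification and identity testing appear in [5,13]. Our proof of (1.2) starts from the device used in [9]: a sample from a large empirical measure looks like a fresh sample until a point is repeated. Those results do not bound the remainder in (1.1), since a valid statistic need not notice that the distribution has changed. We have to produce a nearby distribution with a large one-sided deviation from its own sample. Collision tests go back to [8], and their confidence exponent $n^2/m$ is known from uniformity testing [6,11]. To our knowledge, the bound (1.2), its attainment from coordinate projections, and the absence of a best bound are new.

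## 2. Definitions and preliminary results

### 2.1. Valid estimates

Throughout, $10\le x\le n$ and $0\le\lambda\le1/2$. The letter $c$ denotes positive absolute constants, and $\sim$ means equality up to such constants. Classes are assumed image admissible Suslin [7], as all our examples are, and estimates are assumed measurable.

Functions with values in $[0,1]$ satisfy $f^2\le f$. Our classes therefore satisfy the standing assumptions of [3], including the Bernstein condition, under every probability measure.

**Definition 2.1.** A function $B:\Omega^n\to[0,\infty)$ is a *$(\lambda,x)$-valid estimate* for $F$ if, for every probability measure $\nu$ on $\Omega$,

$$\nu^n\big\{(1-\lambda)\mathbb E_\nu f\le\mathbb E_nf+B\ \text{ for all }f\in F\big\}\ge1-e^{-x}.$$

A *$(\lambda,x)$-valid projection estimate* is a function of the coordinate projection

$$V=\{(f(X_1),\dots,f(X_n)):f\in F\}$$

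alone that is $(\lambda,x)$-valid for every class on every space.

An estimate of the first kind may use full knowledge of $F$. Validity becomes weaker as $\lambda$ grows, and it passes from $F$ to $\mathrm{star}(F,0)$ because $B\ge0$. It implies that every empirical minimizer has expectation at most $2B$, with probability at least $1-e^{-x}$.

### 2.2. Weighted averages

Write $\bar f=f-\mathbb Ef$. For a bounded class $H$ containing $0$ and a finitely supported real sequence $\alpha$, let

$$\phi(\alpha)=\mathbb E\sup_{f\in H}\sum_j\alpha_j\bar f(X_j).$$

**Lemma 2.2.** *The function $\phi$ is convex, positively homogeneous and invariant under permutations. Moreover:*

(1) *$\phi((\theta_j\alpha_j)_j)\le\phi(\alpha)$ whenever $0\le\theta_j\le1$.*

(2) *If $0\le w_j\le1/n$ and $\sum_jw_j\le1$, then $\phi(-w)\le\xi'_n(H)$.*

*Proof.* The first assertions are clear. When every $\theta_j$ is $0$ or $1$, (1) is Jensen's inequality, and the general case follows by convexity. In (2), $w$ is a convex combination of vectors $\mathbb 1_I/n$ with $|I|\le n$. For these vectors the claim follows from (1). □

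Let $W_{n,x}$ be the set of finitely supported nonnegative sequences with

$$\|w\|_1\le1,\qquad\|w\|_\infty\le\frac1n,\qquad\|w\|_2\le\frac{\sqrt x}{n},$$

and define

$$\zeta_{n,x}(H)=\sup_{w\in W_{n,x}}\mathbb E\sup_{f\in H}\Big|\sum_jw_j\bar f(X_j)\Big|.$$

Without the $\ell_2$ constraint this would be exactly $\xi_n(H)$, by Lemma 2.2 applied to $H\cup-H\cup\{0\}$.

For a sequence $a=(a_m)$, put

$$\Lambda_{n,x}(a)=\sup_{m\ge x}\min\{1,\sqrt{mx}/n\}\,a_m .$$

For $m\ge x$, the sequence with $m$ entries equal to $\min\{1/m,\sqrt{x/m}/n\}$ belongs to $W_{n,x}$. Hence

$$\zeta_{n,x}(H)\ \ge\ \Lambda_{n,x}\big((\xi_m(H))_m\big)\ \ge\ \xi_{\lceil n^2/x\rceil}(H). \tag{2.1}$$

**Definition 2.3.** A sequence $(a_m)_{m\ge1}$ is a *profile* if $a_1=1$, $a_m$ is nonincreasing and $ma_m$ is nondecreasing.

By Lemma 2.2, $\max\{\xi_m(F),1/m\}$ is a profile for every $F$ and $\mu$. For any profile and all $k,m\ge1$,

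$$a_k\min\{1,k/m\}\le a_m,\qquad a_k\min\{1,\sqrt{kx}/n\}\le\Lambda_{n,x}(a)+x/n. \tag{2.2}$$

If $a_m=m^{-s}$ with $0\le s\le1/2$, then $\Lambda_{n,x}(a)\sim(x/n^2)^s$.

### 2.3. Collisions

All our upper bounds use the following form of the birthday paradox.

**Lemma 2.4.** *Let $E_1,\dots,E_k$ be disjoint sets of probabilities $p_1,\dots,p_k$, and draw $\ell\ge2$ independent points. Suppose that, with probability at least $e^{-y}$, no $E_j$ receives two of the points. Then*

$$\sum_j\min\{\ell p_j,\ell^2p_j^2\}\le16y,\qquad\text{and so}\qquad\sum_jp_j\le\frac{16y+4\sqrt{ky}}{\ell}.$$

*Proof.* Put $s_j=(\ell-1)p_j\ge\ell p_j/2$. The probability that $E_j$ receives at most one point is

$$(1-p_j)^{\ell-1}(1+s_j)\le e^{-s_j}(1+s_j).$$

Also, $s-\log(1+s)\ge s^2/(2+2s)\ge\min\{s,s^2\}/4$ for $s\ge0$. The first claim now follows from Theorem A.1. For the second, sum separately over $p_j>1/\ell$ and $p_j\le1/\ell$, and apply the Cauchy–Schwarz inequality to the latter sum. □

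## 3. A lower bound for every class and every distribution

The idea is to add to $\mu$ many light atoms, placed at points that are themselves drawn from $\mu$. As long as no atom is drawn twice, the sample has exactly the law $\mu^n$. The atoms that are not drawn contribute to expectations but not to sample averages. They therefore turn an upward deviation of the class into a downward one, which a valid estimate must cover.

**Theorem 3.1.** *Let $B$ be a $(\lambda,x)$-valid estimate for $F$. For every probability measure $\mu$ and every nonempty $H\subset\mathrm{star}(F,0)$,*

$$\mathbb EB\ \ge\ \frac1{48}\big(\xi'_n(H)+\zeta_{n,x}(H)\big)-\lambda\sup_{f\in H}\mathbb Ef-\frac1n .$$

*Proof.* We may assume that $0\in H$. Set $r=\sup_H\mathbb Ef$. Fix $w=(w_1,\dots,w_m)\in W_{n,x}$, and put $v=w/4$ and $v_0=1-\sum_{j\ge1}v_j\ge3/4$. Let $Y_1,\dots,Y_m$ and $X'_1,\dots,X'_n$ be independent with law $\mu$, and define

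$$\nu=v_0\mu+\sum_{j=1}^mv_j\delta_{Y_j}.$$

Independently of these variables, draw independent indices $J_1,\dots,J_n$ with $\Pr(J_i=j)=v_j$ for $0\le j\le m$. Set $X_i=X_i'$ if $J_i=0$, and $X_i=Y_{J_i}$ otherwise. Given the $Y_j$, this is a sample from $\nu$.

*The probability of no repetition.* Let $D_i$ be the event that the nonzero indices among $J_1,\dots,J_i$ are distinct, and let $D=D_n$. Changing an index to $0$ preserves $D_i$. Therefore, for $l\le i$ and $j\ge1$,

$$\Pr(J_l=j\mid D_i)\le\frac{v_j}{v_0}\Pr(J_l=0\mid D_i)\le\frac43v_j. \tag{3.1}$$

It follows that $\Pr(D_{i+1}^c\mid D_i)\le\frac43n\|v\|_2^2\le x/(12n)$, and so $\Pr(D)\ge e^{-x/6}$. It also follows that, conditionally on $D$, each index $j\ge1$ is drawn with probability at most $\frac43nv_j\le1/3$.

Condition on any value of $J=(J_1,\dots,J_n)$ in $D$. Then the $X_i$, together with the $Y_j$ that were not drawn, are independent with law $\mu$. In particular, $\mathbb E(B\mid D)$ is the expectation that we wish to bound.

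*The use of validity.* Define

$$Z=\sup_{f\in H}\Big((1-\lambda)\sum_{j=1}^mv_j\bar f(Y_j)-\frac1n\sum_{i=1}^n\bar f(X_i)\Big)\ge0 .$$

The expression in brackets equals $(1-\lambda)\mathbb E_\nu f-\mathbb E_nf+\lambda\mathbb Ef$. By validity for each $\nu$, the event $A=\{Z>B+\lambda r\}$ has probability at most $e^{-x}$. Hence $\Pr(A\mid D)\le e^{-5x/6}$.

*The size of $Z$.* Given $J\in D$, the variable $Z$ is a supremum of weighted sums over independent points. Each $X_i$ has a coefficient in $[-1/n,-3/(4n)]$. Each undrawn $Y_j$ has a coefficient in $[v_j/2,v_j]$. Put $\Phi=\xi'_n(H)+\phi(v)$. By Lemma 2.2,

$$\max\Big\{\frac34\xi'_n(H),\ \frac12\phi\big((v_j\mathbb 1_{\{j\text{ not drawn}\}})_j\big)\Big\}\le\mathbb E(Z\mid J)\le\Phi .$$

Average over $J$, conditionally on $D$. By Jensen's inequality and Lemma 2.2(1), the second term in the maximum has mean at least $\phi(v)/3$. Thus $\mathbb E(Z\mid D)\ge\Phi/6$.

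Lemma A.2, applied for each $J$, gives $\mathbb E(Z^2\mid D)^{1/2}\le5(\Phi+1/n)$. By the Cauchy–Schwarz inequality, and since $x\ge10$,

$$\mathbb E(B\mid D)+\lambda r\ \ge\ \mathbb E(Z\mathbb 1_{A^c}\mid D)\ \ge\ \frac\Phi6-5e^{-5x/12}\Big(\Phi+\frac1n\Big)\ \ge\ \frac\Phi{12}-\frac1n .$$

Finally, Lemma 2.2(2) shows that

$$\xi'_n(H)+\mathbb E\sup_{f\in H}\Big|\sum_jw_j\bar f(Y_j)\Big|\le\xi_n'(H)+\phi(w)+\phi(-w)\le4\Phi .$$

Taking the supremum over $w$ completes the proof. □

The choice $H=F$, together with (2.1), gives (1.2). The choice $H=F_r$ gives the localized version.

**Corollary 3.2.** *Let $N=\lceil n^2/x\rceil$ and $\lambda\le1/400$. For every $F$ and $\mu$, every $(\lambda,x)$-valid estimate satisfies*

$$\mathbb EB\ge\frac1{400}\max\{r_n'^*,r_N^*\}-\frac1n .$$

*Proof.* If $0<r<\max\{r_n'^*,r_N^*\}$, then $\xi'_n(F_r)+\xi_N(F_r)>r/4$. Theorem 3.1 and (2.1) give $\mathbb EB\ge(1/192-\lambda)r-1/n$. □

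For larger $\lambda$, the same proof applies if the slope $1/4$ in the definition of the fixed points is replaced by $96\lambda$.

Theorem 3.1 determines the best estimate, up to constants and the term $x/n$, for all permutation invariant classes of finitely supported functions.

**Proposition 3.3.** *Let $\mu$ be the Lebesgue measure on $(0,1]$. Suppose that the functions in $F$ are finitely supported, and that $F$ is invariant under permutations of finitely many points. Set $B=4\zeta_{n,x}(F)+16x/n$ if the sample points are distinct, and $B=1$ otherwise. Then $B$ is $(0,x)$-valid for $F$.*

*Proof.* Fix $\nu$. We may assume that a sample from $\nu$ has distinct points with probability at least $e^{-x}$, since otherwise there is nothing to prove. Let $f\in F$ have support $\{y_1,\dots,y_k\}$, and put

$$p_j=\nu\{y_j\},\qquad w_j=\tfrac14p_j\mathbb 1_{\{p_j\le1/n\}}.$$

By Lemma 2.4, $w\in W_{n,x}$ and $\mathbb E_\nu f\le16x/n+4\sum_jw_jf(y_j)$.

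By invariance, $\sum_jw_jf(y_j)\le\sup_{g\in F}\sum_jw_jg(X_j)$ for almost every sample from $\mu$. Every $g\in F$ has $\mathbb Eg=0$, so this supremum has expectation at most $\zeta_{n,x}(F)$. □

For the indicators of sets with at most $k$ points, where $x\le k\le n$, the best valid estimate is therefore of order $\sqrt{kx}/n$, up to an additive $1/n$. The Rademacher bound is of order $k/n$.

**Remark 3.4.** Theorem 3.1 concerns bounds of the form (1.1). Suppose instead that $B$ is only required to bound the expectation of every empirical minimizer, with confidence $1-e^{-x}$ under every measure. We do not claim a lower bound in terms of $r_N^*$ in that case, but the same sample size appears.

Let $\nu$ be the empirical measure of $N\ge2n^2/x$ points drawn from $\mu$. A sample of size $n$ from $\nu$ repeats no index with probability at least $e^{-n^2/N}\ge e^{-x/2}$. Hence, with probability at least $1-e^{-x/2}$ under $\mu$,

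$$B(X_1,\dots,X_n)\ge\sup\{\mathbb E_Nf:\ f\text{ minimizes }\mathbb E_n\text{ over }F\}.$$

## 4. Improving on $r_n^*$ from coordinate projections

Proposition 3.3 relies on knowing the class. If only the projection is available, a function that is positive on $k$ sample points might equally well be positive on a set of measure about $k/n$. However, a set of large measure is likely to contain two sample points that are close to each other. The algorithm below reads a notion of closeness from the projection itself, and rewards vectors whose supports are well separated.

For $k$ a power of two, call $[0,1/k],(1/k,2/k],\dots,(1-1/k,1]$ the *$k$-cells*. Suppose that labels $t_1,\dots,t_n\in[0,1]$ are given. For $u\in[0,1]^n$, let $k(u)$ be the smallest power of two for which the labels $t_i$ with $u_i>0$ lie in distinct $k$-cells. Put $k(u)=\infty$ if there is none, and define

$$\psi(u)=\frac1n\min\big\{\|u\|_1,\ \|u\|_\infty\sqrt{k(u)\,x}\big\}.$$

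Note that $\psi$ is nondecreasing in each coordinate of $u$.

> **Algorithm** SEP$(V,x)$
>
> For $i=1,\dots,n$, set $t_i=\max\{0,\ 2\sup_{v\in V}v_i-1\}$.
>
> For $v\in V$, set $v^\circ=(v_i-\min_jv_j)_{i\le n}$.
>
> Output $14\sup_{v\in V}\psi(v^\circ)+62x/n$.

**Theorem 4.1.** *SEP is a $(0,x)$-valid projection estimate. In fact, for every class $F$ and every $\nu$, with probability at least $1-e^{-x}$, all $f\in F$ satisfy*

$$\mathbb E_\nu f\le\min_{i\le n}f(X_i)+\mathrm{SEP}(V,x).$$

*Proof.* The labels are $t_i=t(X_i)$, where $t=\max\{0,2\sup_{f\in F}f-1\}$ is a fixed function on $\Omega$. Put $\ell=\lfloor n/2\rfloor\ge n/3$ and $y=x+2\le6x/5$.

*A single function.* Fix $g:\Omega\to[0,1]$, and let $u=(g(X_1),\dots,g(X_\ell),0,\dots,0)$. We claim that, with probability at least $1-3e^{-y}$,

$$\mathbb E_\nu g\le14\psi(u)+62x/n. \tag{4.1}$$

Each of the following three inequalities fails with probability at most $e^{-y}$.

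(i) $\ell\,\mathbb E_\nu g/2\le\|u\|_1+y$.

Indeed, $e^{-g}\le1-g/2$, so $\mathbb Ee^{-\|u\|_1}\le e^{-\ell\mathbb E_\nu g/2}$, and Markov's inequality applies.

(ii) $\nu(g>0)\le\big(16y+4\sqrt{k(u)y}\big)/\ell$.

Let $k_0$ be the largest power of two for which this is false with $k_0$ in place of $k(u)$. If there is none, (ii) always holds. Since the cells are nested, failure of (ii) means that the labels on the support of $u$ lie in distinct $k_0$-cells. Now apply Lemma 2.4 to the sets $\{g>0,\ t\in I\}$, where $I$ runs over the $k_0$-cells.

(iii) $\nu(g>\|u\|_\infty)\le y/\ell$.

We may assume that $y<\ell$. Let $q$ be the least number with $\nu(g>q)\le y/\ell$. Then $\nu(g\ge q)\ge y/\ell$, and so $\Pr(\|u\|_\infty<q)\le e^{-y}$.

From (i), we obtain $\mathbb E_\nu g\le6\|u\|_1/n+8x/n$. From (ii) and (iii),

$$\mathbb E_\nu g\le\|u\|_\infty\nu(g>0)+\frac y\ell\le14\|u\|_\infty\frac{\sqrt{k(u)x}}n+\frac{62x}n .$$

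These two bounds give (4.1).

*The whole class.* Condition on $X_{\ell+1},\dots,X_n$, and set

$$\Delta=\sup_{f\in F}\Big(\mathbb E_\nu f-\min_{i>\ell}f(X_i)\Big).$$

Given $\Delta'<\Delta$, choose $f$ with $\mathbb E_\nu f-s>\Delta'$, where $s=\min_{i>\ell}f(X_i)$. The function $g=(f-s)_+$ does not depend on $X_1,\dots,X_\ell$, and $\mathbb E_\nu g>\Delta'$.

Let $v\in V$ be the projection of $f$. Since $\min_jv_j\le s$, the vector $u$ associated with $g$ satisfies $u\le v^\circ$ coordinatewise. By (4.1) and the monotonicity of $\psi$, $\Pr(\mathrm{SEP}\le\Delta')\le3e^{-y}$. Letting $\Delta'$ increase to $\Delta$ gives $\Pr(\mathrm{SEP}<\Delta)\le3e^{-y}$.

The same argument applies with the minimum taken over $i\le n-\ell$. The two sets of indices cover $\{1,\dots,n\}$, and $6e^{-y}\le e^{-x}$. □

The minimum of two $(\lambda,x+\log2)$-valid estimates is $(\lambda,x)$-valid. Thus SEP can be combined with any Rademacher bound at almost no cost.

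We now construct classes on which SEP is optimal. Let $\mu$ be the Lebesgue measure on $(0,1]$, and let $a$ and $b$ be profiles with $b_m\le a_m$ for all $m$. Let $F^{a,b}$ consist of the following functions:

(I) $\frac14(\theta+a_k\mathbb 1_A)$, where $0\le\theta\le1$, $k$ is a power of two, and $A$ has at most one point in each $k$-cell;

(II) $\frac14b_k\mathbb 1_A$, where $k\ge1$ and $|A|\le k$;

(III) $\frac{1+z}2\mathbb 1_{\{z\}}$, where $z\in(0,1]$.

Functions of type (I) create a complexity that a sample can partly discount. Functions of type (II) create one that a projection cannot discount, for the reason found in [3]. Functions of type (III) supply the labels.

**Theorem 4.2.** *For the class $F^{a,b}$, the following holds.*

(1) *For every $m$, $\xi_m(F^{a,b})\sim r_m^*\sim a_m$, while $\xi'_m(F^{a,b})=r_m'^*=0$.*

(2) *Almost surely, $\mathrm{SEP}(V,x)\le14\big(\Lambda_{n,x}(a)+b_n\big)+76x/n$.*

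(3) *Every $(1/2,x)$-valid projection estimate satisfies*

$$\mathbb EB\ge c\big(\Lambda_{n,x}(a)+b_n+x/n\big).$$

*Proof.* (1) Every function in the class satisfies $f\ge\mathbb Ef$ pointwise, so the one-sided quantities vanish. The sample points are almost surely distinct. Hence (2.2) shows that $\mathbb E_mf-\mathbb Ef\le a_m$ throughout the star-shaped hull.

For the reverse inequality, let $k$ be the power of two in $[m,2m)$, so that $a_k\ge a_m/2$. The expected number of $k$-cells occupied by $m$ points is at least $m-\binom m2/k\ge m/2$. Thus, for each fixed $\theta$, the functions of type (I) form a class with $\xi_m\ge a_m/16$. These functions have expectation $\theta/4$. It follows that $a_m/4\le r_m^*\le4a_m$.

(2) Functions of types (I) and (II) are bounded by $1/2$, so $t_i=X_i$. If $v$ comes from a function of type (I), then $k(v^\circ)\le k$ and $\|v^\circ\|_\infty\le a_k$. By (2.2),

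$$\psi(v^\circ)\le a_k\min\{1,\sqrt{kx}/n\}\le\Lambda_{n,x}(a)+x/n .$$

For the other two types, $\psi(v^\circ)\le\|v\|_1/n\le b_n$.

(3) We treat the three terms separately. First apply Theorem 3.1 to the functions of type (I) with $\theta=0$, which have expectation $0$. By (2.1) and the proof of (1),

$$\mathbb EB\ge\Lambda_{n,x}(a)/768-1/n.$$

Next, add to the class all functions $\frac14b_n\mathbb 1_A$ with $A$ cofinite. This changes no projection on $n$ points. The enlarged class always contains a function of expectation $b_n/4$ that vanishes on the sample. Hence $B\ge b_n/8$ with probability at least $1-e^{-x}$.

Finally, adjoin to the space a new point of mass $x/(4n)$, and rescale $\mu$ accordingly. Extend all functions by $0$, and add the indicator of the new point to the class. The sample misses this point with probability at least $e^{-x/2}$. Conditionally on that event, the projection has its original law, and (1.1) requires $B\ge x/(8n)$. Therefore $B\ge x/(8n)$ with probability at least $1-e^{-x/2}$ under $\mu^n$.

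The last bound absorbs the term $1/n$ in the first, and the claim follows. □

Taking $b_m=1/m$ shows that (1.2) is attained for every profile, up to constants and the term $x/n$. Taking powers gives the whole range of exponents.

**Corollary 4.3.** *Let $0<s\le1/2$ and $s\le t\le2s$, and fix $x$. There is a single class with $r_n^*\sim n^{-s}$ for all $n$, on which the smallest valid projection estimate is of order $n^{-t}$. This order is attained by SEP.*

## 5. The absence of a best estimate

An estimate of the two-sided deviation has to dominate that deviation. Up to constants and a confidence term, the empirical Rademacher average is therefore optimal for this purpose at all distributions simultaneously. We now show that the one-sided problem has no such estimate.

Fix a profile $a$, and let $\Omega=[0,1]\times\mathbb R$. For a continuous $h:[0,1]\to\mathbb R$, let $\Gamma_h$ be its graph. Let $\mu_h$ be the law of $(U,h(U))$, where $U$ is uniform on $[0,1]$.

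Let $F$ consist of $0$ and all functions

$$\tfrac12\big(\theta+a_k\mathbb 1_{\Gamma_p\setminus T}\big), \tag{5.1}$$

where $0\le\theta\le1$, $k\ge1$, $p$ is a polynomial of degree less than $k$, and $T$ is finite. Let $\mathcal H$ be the set of power series with strictly positive coefficients and radius of convergence larger than $1$.

One can check from a sample that it lies on a specified curve in $\mathcal H$. One cannot check that the underlying curve belongs to $\mathcal H$, because $n$ points always lie on a polynomial graph of degree less than $n$. Arguments of this kind are familiar in property testing; see, for example, [4].

**Theorem 5.1.** *There is a probability measure $\pi$ on $\mathcal H$, independent of $n$ and $x$, for which the following holds.*

(1) *Under every $\mu_h$ with $h\in\mathcal H$, $r_n^*=\min\{2a_n,1/2\}$ and $r_n'^*=0$.*

(2) *For every $h\in\mathcal H$, there is a $(0,x)$-valid estimate for $F$ that equals $2\Lambda_{n,x}(a)+11x/n$ almost surely under $\mu_h^n$.*

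(3) *Every $(1/2,x)$-valid estimate $B$ for $F$ satisfies*

$$\int\mu_h^n\{B<a_n/4\}\,d\pi(h)\le2e^{-x}.$$

*Proof.* If $h\in\mathcal H$ and $\deg p<k$, then $(h-p)^{(k)}>0$ on $[0,1]$. By Rolle's theorem,

$$|\Gamma_h\cap\Gamma_p|\le k. \tag{5.2}$$

(1) By (5.2), the function (5.1) has expectation $\theta/2$, which is its minimum. Hence $r_n'^*=0$. By (5.2) and (2.2), $\mathbb E_nf-\mathbb Ef\le a_n/2$ for all $f$, almost surely. For each $\theta$, equality holds when $k=n$, $T=\emptyset$ and $p$ interpolates the sample. Thus $\xi_n(F_r)=a_n/2$ for $0<r\le1/2$, and $F_r$ is empty for larger $r$.

(2) Output the stated value if the sample points are distinct and all lie on $\Gamma_h$. Output $1$ otherwise. It suffices to consider a measure $\nu$ under which the first case has probability at least $e^{-x}$.

For such a measure, $\nu(\Omega\setminus\Gamma_h)\le x/n$. By (5.2) and Lemma 2.4,

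$$\nu(\Gamma_p)\le\frac{17x+4\sqrt{kx}}n\qquad\text{whenever }\deg p<k.$$

Using (2.2), every function (5.1) therefore satisfies

$$\mathbb E_\nu f-\mathbb E_nf\le\tfrac12a_k\nu(\Gamma_p)\le2\Lambda_{n,x}(a)+11x/n .$$

(3) Let $\pi$ be the law of

$$h(u)=\sum_{j\ge0}\varepsilon_j\eta_ju^j,$$

where the $\eta_j$ are independent and uniform on $(0,1]$. We take $\varepsilon_0=1$ and choose $0<\varepsilon_n\le\varepsilon_{n-1}/2$ inductively. Let $p$ be the part of $h$ of degree less than $n$, and let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$.

The matrix $M=(\varepsilon_jU_i^j)_{1\le i\le n,\,0\le j<n}$ is almost surely invertible. With $\eta=(\eta_0,\dots,\eta_{n-1})$, we have

$$(p(U_i))_i=M\eta,\qquad(h(U_i))_i=M\eta+z,$$

where $z$ does not depend on $\eta$ and $\|z\|_\infty\le2\varepsilon_n$.

The total variation distance between the uniform measure on the unit cube and its translate by $M^{-1}z$ is at most $\|M^{-1}z\|_1$. Hence the distance between the mixtures $\int\mu_h^n\,d\pi$ and $\int\mu_p^n\,d\pi$ is at most

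$$\mathbb E\min\big\{1,\ 2\varepsilon_n\|M^{-1}\|_{\ell_\infty\to\ell_1}\big\}.$$

The matrix $M$ involves only $\varepsilon_0,\dots,\varepsilon_{n-1}$. By dominated convergence, we can choose $\varepsilon_n$ to make this distance at most $e^{-n}$.

Under $\mu_p$, the function $\frac12a_n\mathbb 1_{\Gamma_p\setminus\{X_1,\dots,X_n\}}$ belongs to $F$, vanishes on the sample and has expectation $a_n/2$. Validity gives $\mu_p^n\{B<a_n/4\}\le e^{-x}$ for every $p$. Averaging over $p$ and using $e^{-n}\le e^{-x}$ completes the proof. □

For instance, take $a_m=m^{-s}$ with $0<s\le1/2$, and $x=2\log n$. Every $h\in\mathcal H$ then has a valid sequence of estimates of order $(\log n/n^2)^s$. By the Borel–Cantelli lemma, however, any one valid sequence is eventually at least $n^{-s}/4$, almost surely, for $\pi$-almost every $h$.

**Remark 5.2.** The function used at the end of the proof is an empirical minimizer. Part (3) therefore also applies to estimates that are only required to bound the expectation of every empirical minimizer. For this weaker requirement, too, there is no best sample-based estimate.

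## A. Additional material

Lemma 2.4 uses the following inequality of Mallows [12].

**Theorem A.1.** *If $(N_0,N_1,\dots,N_k)$ has a multinomial distribution, then for all $m_1,\dots,m_k$,*

$$\Pr(N_1\le m_1,\dots,N_k\le m_k)\le\prod_{j=1}^k\Pr(N_j\le m_j).$$

The next lemma is a one-sided form of the Hoffmann-Jørgensen inequality [10]. We include the proof because the usual statement involves the two-sided supremum.

**Lemma A.2.** *Let $H$ be a class of $[0,1]$-valued functions that contains $0$, and let $Z=\sup_{f\in H}\sum_{j\le m}\alpha_j\bar f(X_j)$. Then*

$$(\mathbb EZ^2)^{1/2}\le5(\mathbb EZ+\|\alpha\|_\infty).$$

*Proof.* Put $Z_{i,k}=\sup_{f\in H}\sum_{i<j\le k}\alpha_j\bar f(X_j)$. For fixed $i$, this is a nonnegative submartingale in $k$. It is independent of $X_1,\dots,X_i$, and its expectation is at most $\mathbb EZ$. By Doob's inequality,

$$\Pr\big(\max_kZ_{i,k}>2\mathbb EZ\big)\le1/2.$$

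Let $S=\max_kZ_{0,k}$ and $t=2\mathbb EZ+\|\alpha\|_\infty$, and fix an integer $l\ge0$. If $i$ is the first index with $Z_{0,i}>lt$, then $Z_{0,i}\le lt+\|\alpha\|_\infty$. Also, $Z_{0,k}\le Z_{0,i}+Z_{i,k}$ for $k\ge i$. Hence

$$\Pr(S>(l+1)t)\le\tfrac12\Pr(S>lt).$$

It follows that $\Pr(Z>lt)\le2^{-l}$, and so $\mathbb EZ^2\le t^2\sum_{l\ge0}(2l+1)2^{-l}=6t^2$. □
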